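# PopSGD on Monotone Games: Speedup from Asynchrony in the Population Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In PopSGD, two randomly chosen agents each take a gradient step and then average their models. Existing analyses show that this protocol nearly imitates synchronous mini-batch SGD, with a speedup that comes from averaging out noise. We ask whether the population can do something that its synchronous counterpart cannot.

It can when the gradient field is that of a game. On a strongly monotone problem with condition number $\kappa$, synchronous gradient steps need $\Omega(\kappa^2)$ rounds to halve the error, for any number of agents and any common learning rate schedule. We prove that unmodified PopSGD, with $n$ agents and a constant learning rate, needs parallel time $O(\kappa\log\kappa+\kappa^2/n)$. It therefore has linear speedup *even with exact gradients*, and comes within a logarithm of the optimal extragradient rate without extrapolation, momentum or extra memory. We give a lower bound of $\Omega(\kappa+\kappa^2/n)$, which is attained on affine problems. The upper bound holds for nonlinear Lipschitz operators in any dimension, and allows stochastic gradients.

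## 1 Introduction

Decentralized SGD is usually measured against the synchronous algorithm that it replaces. Nadiradze et al. (2019) made this comparison in the population model of Angluin et al. (2006), where anonymous agents meet in random pairs and there are no rounds. They showed that their protocol, PopSGD, eventually behaves like SGD with batch size $n$. In this account asynchrony is a handicap to overcome, and the speedup disappears with the gradient noise. Is that all the population offers?

Consider the task of finding a zero $x^\star$ of an operator $F:\mathbb R^d\to\mathbb R^d$ that is $L$-Lipschitz and $\ell$-strongly monotone, and put $\kappa=L/\ell$. Examples are the gradient of a strongly convex loss, the descent-ascent field of a strongly convex-concave problem, and the joint gradient of a strongly monotone game with any number of players. With exact gradients and a common starting point, synchronous SGD on any network reduces to

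$$x\leftarrow x-\eta F(x).$$

When $F$ is nearly a rotation, each step overshoots along the tangent. This forces $\eta=O(\ell/L^2)$, and halving the error takes $\Theta(\kappa^2)$ rounds. Adding agents changes nothing.

In PopSGD, when agents $i$ and $j$ meet, both adopt the model

$$\frac{X^i+X^j}{2}-\eta\,\frac{F(X^i)+F(X^j)}{2}.$$

The population mean now advances in $n$ small steps per unit of parallel time, which reduces its overshoot by a factor of order $n$. However, $F$ is never evaluated at the mean. The agents still take large steps, and for nonlinear $F$ their disagreement biases the motion of the mean.

We show that this bias is harmless for learning rates as large as $c/(L\log\kappa)$. As a result, PopSGD halves the error in parallel time

$$O\!\left(\kappa\log\kappa+\kappa^2/n\right).$$

For $n\le\kappa/\log\kappa$, no learning rate schedule does better. For larger $n$, no first-order protocol in the usual span model improves on it by more than the factor $\log\kappa$. Both ingredients of PopSGD are needed: once $\eta>2\ell/L^2$, the method can diverge if we either synchronize the steps or remove the averaging.

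The usual proof strategy bounds the variance of the models and applies the Lipschitz condition. Here it yields only $\kappa^{3/2}+\kappa^2/n$. We control the *direction* of the disagreement as well as its size. An agent's deviation from the mean is close to a signed combination, with small total weight, of the mean's past and future positions. The damage caused by such deviations is a small fraction of the progress that the population makes at nearby times.

**Related Work.** Randomized pairwise averaging was analyzed by Boyd et al. (2006). Lian et al. (2018), Nadiradze et al. (2019) and Koloskova et al. (2020) combine gossip with SGD for minimization, and obtain speedup in the noise term.

For strongly monotone operators, the extragradient method (Korpelevich, 1976) and the optimistic method (Popov, 1980) halve the error in $O(\kappa)$ steps, which is optimal (Ibrahim et al., 2020; Zhang et al., 2022). Closest to our setting, Beznosikov et al. (2022) obtain this rate on time-varying networks by having all nodes take extragradient steps in rounds. Analyses of distributed descent-ascent, such as Deng and Mahdavi (2021), use learning rates $O(\ell/L^2)$.

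Plain steps can also be accelerated by treating two players differently. Lee et al. (2024) prove $O(\kappa^{3/2})$ for alternating descent-ascent, and Shugart and Altschuler (2025) reach $O(\kappa)$ with asymmetric, periodically negative steps. Both need the min-max structure. Lookahead (Chavdarova et al., 2021; Pethick et al., 2023) stabilizes games by averaging with a stored iterate on a prescribed schedule. To our knowledge, no bound below $\kappa^2$ was known for plain gradient steps with gossip averaging.

Several of our ideas have precedents. A Poisson number of Euler steps solves a linear differential equation in expectation (Jensen, 1953). Mitliagkas et al. (2016) observed that asynchrony changes the effective dynamics of SGD. Lemma 4.3 follows from standard facts about enlargements of monotone operators (Burachik et al., 1999; Monteiro and Svaiter, 2010), and similar approximate affinity is central to nonlinear ergodic theory (Baillon, 1975). Lemma 4.5 adapts Bernstein's inequality for band-limited functions.

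## 2 Preliminaries

**The Population Protocol Model.** There are $n\ge2$ agents. At step $t=0,1,\dots$, a pair $P_t$ of distinct agents is drawn uniformly, independently of the past. After $t$ steps the *parallel time* is $T=t/n$. We write $\mathcal F_t$ for the history before step $t$.

**Monotone Problems.** We assume that $F(x^\star)=0$ and that, for all $x,y$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \langle F(x)-F(y),x-y\rangle\ge\ell\|x-y\|^2. \tag{2.1}$$

The operator is *strongly monotone* if $\ell>0$, and *monotone* if $\ell\ge0$. An agent $i\in P_t$ with model $X^i_t$ observes $g^i_t=F(X^i_t)+\zeta^i_t$, where

$$\mathbb E[\zeta_t^i\mid\mathcal F_t,P_t]=0,\qquad \mathbb E[\|\zeta^i_t\|^2\mid\mathcal F_t,P_t]\le\sigma^2. \tag{2.2}$$

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 The Population SGD Algorithm

**Algorithm Description.** We use the update of Nadiradze et al. (2019) with a constant learning rate $\eta>0$. An agent stores only its model and needs no clock.

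```
when agents i and j meet:
    each obtains a stochastic value g^i, g^j of F at its own model
    both adopt ((X^i − η g^i) + (X^j − η g^j)) / 2
```

**Algorithm 1:** One interaction of PopSGD.

The initial models are arbitrary, and may be random with finite second moments. We measure the error of the individual models by

$$r_t^2=\frac1n\sum_{i=1}^n\mathbb E\|X_t^i-x^\star\|^2 .$$

## 4 The Convergence of PopSGD in the Strongly Monotone Case

Our main result is the following.

**Theorem 4.1.** *Assume (2.1) with $\ell>0$, and (2.2). If $\eta L\le c\min\{1/\log(2\kappa),\,n/\kappa\}$, then for every $t$, with $T=t/n$,*

$$r_t^2\le 8e^{-\eta\ell T/4}\,r_0^2+C\Big(\frac{\eta}{\ell n}+\kappa\eta^2\Big)\sigma^2 .$$

**Discussion.** For $\sigma=0$, the largest permitted learning rate reduces the error by a factor $\epsilon\le 1/2$ in parallel time $O((\kappa\log(2\kappa)+\kappa^2/n)\log(1/\epsilon))$. With noise, take the smaller of this learning rate and $\tilde\Theta(1/(\ell T))$. This gives

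$$r_t^2\le 8\exp\Big(-\frac{cT}{\kappa\log(2\kappa)+\kappa^2/n}\Big)r_0^2+\tilde O\Big(\frac{\sigma^2}{\ell^2nT}+\frac{\kappa\sigma^2}{\ell^2T^2}\Big).$$

The usual linear speedup in the noise is thus retained. For decentralized extragradient with identical data and constant mixing time, Beznosikov et al. (2022, Theorem 4.1) obtain the last term $\kappa^2\sigma^2/(\ell^2T^2)$. Ours is smaller by a factor of $\kappa$.

**Proof Overview.** The mean is pulled towards $x^\star$ at a rate $G_t-D_t$, where $G_t$ is the average pull on the agents and $D_t$ is a loss due to disagreement. We do not compare these at a single step. Instead, we show that the *cumulative* loss is a small fraction of an energy budget $\mathcal E$. Step 1 shows that $F$ is almost affine on the models present at nearby times, with errors paid for by $\mathcal E$. Step 2 uses this to locate the agents relative to the trajectory of the mean. Step 3 concludes. The lemmas are proved in Appendix B.

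**Notation and Preliminaries.** The lemmas need only $\ell\ge0$. Translate so that $x^\star=0$, and put

$$h=2\eta/n,\qquad\theta=hL.$$

Fix a horizon of $N\ge1$ steps, and assume throughout that $\theta^2N\le1/4$ and $\eta L\le1$. Let $\mu_t$ be the mean model and $\Gamma_t=\sum_i\|X^i_t-\mu_t\|^2$. For $0\le t<N$, define

$$f_t=\frac1n\sum_iF(X_t^i),\qquad G_t=\frac1n\sum_i\langle F(X_t^i),X_t^i\rangle,\qquad D_t=\frac1n\sum_i\langle F(X_t^i)-f_t,X_t^i-\mu_t\rangle .$$

Then $\langle f_t,\mu_t\rangle=G_t-D_t$, and $G_t,D_t\ge0$ by monotonicity. Define the finite quantities

$$R=\max_{t\le N}r_t,\qquad \mathcal I=h^2N(L^2R^2+\sigma^2),\qquad \mathcal D=h\sum_{t<N}\mathbb ED_t,$$

$$\mathcal E=R^2+\mathcal I+\mathcal D,\qquad V=(h^2N+\eta^2+\theta N\eta^2)\sigma^2 .$$

We begin with two direct estimates. The second is a version of the potential bound of Nadiradze et al. (2019).

**Lemma 4.2.** *For $t\le N$,*

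$$\mathbb E\|\mu_t\|^2+2h\sum_{s<t}\mathbb EG_s\le\mathbb E\|\mu_0\|^2+2\mathcal D+\mathcal I, \tag{4.1}$$

$$\mathbb E\Gamma_t/n\le e^{-t/(2n)}\,\mathbb E\Gamma_0/n+20\eta^2(L^2R^2+\sigma^2). \tag{4.2}$$

**Step 1: Approximate Affinity.** For finitely supported signed measures on $\mathbb R^d$, write $x[\nu]=\int x\,d\nu$, $F[\nu]=\int F\,d\nu$, and

$$B(\nu,\nu')=\iint\langle F(x)-F(y),x-y\rangle\,d\nu(x)\,d\nu'(y).$$

The integrand is nonnegative, so $|B(\nu,\nu')|\le B(|\nu|,|\nu'|)$, where $|\nu|$ is the variation measure.

**Lemma 4.3.** *If $\nu$ has total mass zero, then $\|F[\nu]\|\le L\|x[\nu]\|+2\sqrt{L\,B(|\nu|,|\nu|)}$.*

Let $\pi_t$ be the empirical distribution of the models for $0\le t<N$, and the point mass $\delta_0$ for all other $t\in\mathbb Z$. Then $m_t=x[\pi_t]$ and $f_t=F[\pi_t]$ are finitely supported sequences on $\mathbb Z$, with $m_t=\mu_t$ for $0\le t<N$. Norms and inner products of sequences are those of $\ell^2$, and $*$ denotes convolution. We smooth over time using

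$$w(s)=\frac{\theta}{(1+\theta|s|)^2},\qquad \bar\pi_t=\sum_{s\in\mathbb Z}w(s)\pi_{t-s}.$$

Note that $\|w\|_1\le3$. Also $w*w\le24w$, because $u+v=s$ implies $\min\{w(u),w(v)\}\le4w(s)$.

A *slot* is a pair $\alpha=(t,i)$ with $0\le t<N$ and $i\in P_t$. Its model is $X_\alpha=X^i_t$. Put

$$b_t=B(\pi_t+\bar\pi_t,\ \pi_t+\bar\pi_t),\qquad b_\alpha=B(\delta_{X_\alpha}+\pi_t+\bar\pi_t,\ \delta_{X_\alpha}+\pi_t+\bar\pi_t).$$

**Lemma 4.4.** *We have $h\,\mathbb E\sum_{t\in\mathbb Z}b_t\le C\mathcal E$ and $h\,\mathbb E\sum_\alpha b_\alpha\le C\mathcal E$.*

**Step 2: Locating the Models.** Up to an affordable error, the mean does not oscillate at frequencies much above $\theta$. Its drift is therefore a bounded combination of its positions.

**Lemma 4.5.** *There is a deterministic $q:\mathbb Z\to\mathbb R$ with $\sum_sq(s)=0$ and $|q|\le CLw$ such that $h\,\mathbb E\|f-q*m\|^2\le CL\mathcal E$.*

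This suggests measuring vectors against the compact, convex, symmetric set

$$K_t=\Big\{\sum_sk(s)m_{t-s}\ :\ \sum_sk(s)=0,\ |k|\le w\Big\}.$$

Let $\lambda\in(0,1]$, and for a slot $\alpha=(t,i)$ put $a_\alpha=\operatorname{dist}(X_\alpha-\mu_t,\ \lambda K_t)$. The constants in the next lemma do not depend on $\lambda$.

**Lemma 4.6.** *There are an absolute constant $C_1\ge1$ and random $\rho_\alpha\ge0$, with $h\,\mathbb E\sum_\alpha\rho_\alpha^2\le CL\mathcal E$, such that*

$$\operatorname{dist}(F(X_\alpha),\ C_1LK_t)\le La_\alpha+\rho_\alpha \tag{4.3}$$

*for every slot $\alpha=(t,i)$. Moreover,*

$$\mathcal D\le\frac\theta\lambda\,\mathbb E\sum_\alpha a_\alpha^2+C\lambda\mathcal E. \tag{4.4}$$

Pairwise averaging now enters. It makes each deviation a short combination of recent values of $F$.

**Lemma 4.7.** *For every integer $\tau\ge1$, there is a decomposition*

$$X_\alpha-\mu_t=U_\alpha-\eta\sum_\beta A_{\alpha\beta}F(X_\beta)\qquad\text{for all slots }\alpha=(t,i),$$

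*where $\beta$ ranges over slots with times in $[t-\tau n,t)$, all absolute row and column sums of $A$ are at most $8\tau$, and*

$$\mathbb E\sum_\alpha\|U_\alpha\|^2\le C(Ne^{-\tau}+n)R^2+CN\eta^2\sigma^2 .$$

Substituting (4.3) into this decomposition bounds the distances $a_\alpha$ in terms of themselves, with a small coefficient. Then (4.4) gives the key estimate.

**Lemma 4.8.** *If $\eta L\log(2+\theta N)\le c$, then $\mathcal D\le\mathcal E/20+CV$.*

**Step 3: Stability and Convergence.** The loss can now be absorbed in Lemma 4.2.

**Lemma 4.9.** *If $\eta L\log(2+\theta N)\le c$, then*

$$R^2\le2r_0^2+CV\qquad\text{and}\qquad h\sum_{t<N}\mathbb EG_t\le r_0^2+CV .$$

To prove Theorem 4.1, take $N=\lceil8/(h\ell)\rceil\le9/(h\ell)$. Then $\theta N\le9\kappa$ and $\theta^2N\le18\kappa\eta L/n$, so all hypotheses of Lemma 4.9 hold. Also $V\le C(\eta/(\ell n)+\kappa\eta^2)\sigma^2$.

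Since $\mathbb EG_t\ge\ell r_t^2$, some deterministic $t<N$ has $r_t^2\le r_0^2/8+CV$. Applying Lemma 4.9 to the process started at that time gives $r_N^2\le r_0^2/4+CV$. We iterate this over blocks of $N$ steps, and use the bound on $R$ in the last, incomplete block:

$$r_t^2\le2\cdot4^{-\lfloor t/N\rfloor}r_0^2+CV .$$

As $t/N\ge2\eta\ell T/9$, the theorem follows. ∎

## 5 Extensions

The results of this section are proved in Appendix C.

**Lower Bounds.** Two classical hard instances show that both terms of our bound are needed. In a *span protocol*, each agent stores any number of vectors, initially zero, one of which is its model. When two agents meet, each queries $F$ once in the span of the vectors they hold. Both may then keep anything in the span of those vectors and the two answers.

**Theorem 5.1.** *Let $\kappa>1$ and $\sigma=0$, and let all agents start at one point. In each case below, some affine $F$ satisfying (2.1) forces the stated error.*

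1. *After $T$ synchronous rounds, each consisting of a step with a common real learning rate followed by any averaging, the squared error is at least $(1-\kappa^{-2})^Tr_0^2$.*
2. *For PopSGD with any deterministic real learning rates $\eta_0,\eta_1,\dots$, we have $r_{nT}^2\ge(1-\kappa^{-2})^{nT}r_0^2$.*
3. *For any span protocol and any given $T$, we have $r_{nT}^2\ge\frac12\big(\frac{\kappa-1}{\kappa+1}\big)^{18T}r_0^2$.*

Thus for $\kappa\ge2$ and $\epsilon\le1/4$, PopSGD needs parallel time $\Omega((\kappa+\kappa^2/n)\log(1/\epsilon))$.

**The Affine Case.** For quadratic games this lower bound is attained.

**Theorem 5.2.** *If $F$ is affine, the conclusion of Theorem 4.1 holds whenever $\eta L\le c\min\{1,n/\kappa\}$.*

**General Interaction Graphs.** Let $P_t$ be a uniform edge of a connected $k$-regular graph. Put $\gamma=\min\{1,\lambda_2/k\}$, where $\lambda_2$ is the second smallest Laplacian eigenvalue.

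**Theorem 5.3.** *On such a graph, if $\ell>0$, $\sigma=0$ and $\eta L\le c\min\{\gamma/\log(2\kappa),n/\kappa\}$, then $r_t^2\le8e^{-\eta\ell T/4}r_0^2$.*

Bounded-degree expanders therefore match the bound for the complete graph. Even a cycle of about $\kappa^{1/3}$ agents halves the error in time $O(\kappa^{5/3}\log\kappa)$, ahead of synchronous steps with global averaging.

**The Monotone Case.** Without strong monotonicity we bound the restricted gap of the averaged model.

**Theorem 5.4.** *Assume (2.1) with $\ell=0$, and (2.2). Let $r\ge r_0$, let $N=nT$ with $T\ge1$, and let $y=\frac1N\sum_{t<N}\mu_t$. If $\eta L\le c\min\{1/\log(2T),\sqrt{n/T}\}$, then*

$$\mathbb E\max_{\|x-x^\star\|\le r}\langle F(x),y-x\rangle\le C\Big(\frac{r^2}{\eta T}+\frac{\eta\sigma^2}{n}+\frac{\eta\sigma^2}{T}+L\eta^2\sigma^2\Big).$$

With the best permitted $\eta$, the right side is

$$O\Big(\frac{Lr^2\log(2T)+\sigma r}{T}+\frac{Lr^2+\sigma r}{\sqrt{nT}}+\Big(\frac{L\sigma^2r^4}{T^2}\Big)^{1/3}\Big).$$

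For exact gradients and $n\ge T$, this is the $O(1/T)$ extragradient rate (Nemirovski, 2004) up to a logarithm. No boundedness assumption on $F$ or on the iterates is needed.

## 6 Discussion and Future Work

On monotone games, random pairwise scheduling makes plain gradient steps polynomially faster than synchronous scheduling does. The gain is in parallel time. PopSGD still uses $\Omega(\kappa^2)$ evaluations in total, whereas sequential extragradient uses $O(\kappa)$.

Our bounds match for affine operators and for $n\le\kappa/\log\kappa$. For nonlinear operators and larger populations, a gap of at most $\log\kappa$ remains, and we do not know which side is tight. We have also not treated constraints, or agents that hold different operators.

## References

- D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 2006.
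- J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris*, 1975.
- A. Beznosikov, P. Dvurechensky, A. Koloskova, V. Samokhin, S. Stich, A. Gasnikov. Decentralized local stochastic extra-gradient for variational inequalities. *NeurIPS*, 2022.
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.
- R. Burachik, C. Sagastizábal, B. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation*, Kluwer, 1999.
- T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, M. Jaggi. Taming GANs with Lookahead-minmax. *ICLR*, 2021.
- Y. Deng, M. Mahdavi. Local stochastic gradient descent ascent: convergence analysis and communication efficiency. *AISTATS*, 2021.
- A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
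- A. Jensen. Markoff chains as an aid in the study of Markoff processes. *Skand. Aktuarietidskr.*, 1953.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*, 1976.
- J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. *ICML*, 2024.
- X. Lian, W. Zhang, C. Zhang, J. Liu. Asynchronous decentralized parallel stochastic gradient descent. *ICML*, 2018.
- I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. *Allerton*, 2016.
- R. Monteiro, B. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 2010.
- G. Nadiradze et al. PopSGD: Decentralized stochastic gradient descent in the population model. Preprint, 2019.
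- A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- T. Pethick, W. Xie, V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. *NeurIPS*, 2023.
- L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- H. Shugart, J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Summary and Comparison of Results

| Method | Problems | Global rounds | Extrapolation | Parallel time |
|---|---|---|---|---|
| Synchronous steps with averaging | all operators | yes | no | $\Theta(\kappa^2)$ |
| Alternating steps (Lee et al.) | min-max | yes | no | $O(\kappa^{3/2})$ |
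| Negative steps (Shugart and Altschuler) | min-max | yes | no | $O(\kappa)$ |
| Gossip extragradient (Beznosikov et al.) | all operators | yes | yes | $O(\kappa)$ |
| PopSGD (Theorem 4.1) | all operators | no | no | $O(\kappa\log\kappa+\kappa^2/n)$ |
| PopSGD (Theorems 5.1, 5.2) | affine | no | no | $\Theta(\kappa+\kappa^2/n)$ |

Table 1: Time to reduce the error by a constant factor in the strongly monotone case, with exact gradients and a well-connected network.

## B Complete Correctness Argument

**Proof of Lemma 4.2.** Let $Y_t,g_t,\zeta_t$ be the $n\times d$ arrays with rows $X_t^i-\mu_t$, $g^i_t$ and $\zeta^i_t$, the last two being zero outside $P_t$. Arrays carry the Frobenius norm. Each agent lies in $P_t$ with probability $2/n$, so $\mathbb E\|g_t\|^2\le2(L^2R^2+\sigma^2)$. Since $\mu_{t+1}-\mu_t=-\frac\eta n\sum_{i\in P_t}g_t^i$, we have

$$\mu_{t+1}=\mu_t-hf_t+\xi_t,\qquad \mathbb E\|\xi_t\|^2\le\mathbb E\|\mu_{t+1}-\mu_t\|^2\le\mathcal I/N, \tag{B.1}$$

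where $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Hence $\mathbb E\|\mu_{t+1}\|^2\le\mathbb E\|\mu_t\|^2-2h\,\mathbb E(G_t-D_t)+\mathcal I/N$, which sums to (4.1).

Let $W_t$ average the two rows in $P_t$, and let $\Pi$ subtract the mean row. These are commuting orthogonal projections. Averaging rows $i,j$ lowers the squared norm of an array $Y$ by $\frac12\|Y^i-Y^j\|^2$. For fixed $Y=\Pi Y$, this has mean $\|Y\|^2/(n-1)$. Thus

$$Y_{t+1}=W_tY_t-\eta\Pi W_tg_t,\qquad \mathbb E\|W_tY\|^2\le(1-1/n)\|Y\|^2 . \tag{B.2}$$

The cross term in $\|Y_{t+1}\|^2$ is at most $\frac14\sum_{i\in P_t}\|Y_t^i\|^2+4\eta^2\|g_t\|^2$. Therefore

$$\mathbb E\Gamma_{t+1}\le\Big(1-\frac1{2n}\Big)\mathbb E\Gamma_t+10\eta^2(L^2R^2+\sigma^2),$$

which gives (4.2). ∎

**Proof of Lemma 4.3.** Put $G[\nu]=\int\langle F(x),x\rangle\,d\nu$, and let $\nu(1)$ denote total mass. Expanding the definition gives

$$B(\nu,\nu')=\nu'(1)G[\nu]+\nu(1)G[\nu']-\langle F[\nu],x[\nu']\rangle-\langle F[\nu'],x[\nu]\rangle. \tag{B.3}$$

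For a probability measure $p$ with mean $\bar x$, and any point $z$, it follows that

$$0\le B(p,\delta_z)=\tfrac12B(p,p)+\langle F[p]-F(z),\bar x-z\rangle .$$

Let $v=F[p]-F(\bar x)$ and $z=\bar x+v/(2L)$. The inner product is at most $-\|v\|^2/(2L)+\|v\|^2/(4L)$, so

$$\|F[p]-F(x[p])\|^2\le2L\,B(p,p). \tag{B.4}$$

Now write $\nu=M(p-p')$ and $|\nu|=M(p+p')$ with probability measures $p,p'$. By (B.4),

$$\|F[\nu]\|\le L\|x[\nu]\|+M\sqrt{2LB(p,p)}+M\sqrt{2LB(p',p')}.$$

The last two terms sum to at most $2\sqrt{LB(|\nu|,|\nu|)}$. ∎

In particular, $B(\pi_t,\pi_t)=2D_t$, and $e_t:=f_t-F(\mu_t)$ satisfies $\|e_t\|^2\le4LD_t$ for $0\le t<N$.

The smoothed sequences $w*m$ and $w*f$ depend on the future, so they are not orthogonal to martingale differences. The next lemma bounds this correlation.

**Lemma B.1.** *Let $\psi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[\psi_t\mid\mathcal F_t]=0$ for $0\le t<N$, and zero otherwise. If $\mathbb E\|\psi\|^2\le\mathcal E$, then*

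$$|\mathbb E\langle w*m,\psi\rangle|\le C\mathcal E,\qquad|\mathbb E\langle w*f,\psi\rangle|\le CL\mathcal E .$$

*Proof.* We have $\langle w*m,\psi\rangle=\sum_{u=0}^{N-1}\sum_sw(s)\langle\mu_u,\psi_{u-s}\rangle$, and the terms with $s\le0$ have mean zero. Put $S_0=0$ and $S_k=2^k\lceil1/\theta\rceil$ for $k\ge1$. Fix $k\ge1$, write $S=S_k$, and let

$$M_u=\sum_{S_{k-1}<s\le S}w(s)\psi_{u-s}.$$

By orthogonality, $\sum_u\mathbb E\|M_u\|^2\le\mathcal E\sum_{S_{k-1}<s\le S}w(s)^2\le C8^{-k}\theta\mathcal E$.

For each $u$, let $u_0=\max\{0,u-S\}$. Run the iteration $y\mapsto y-hF(y)$ from $\mu_{u_0}$ at time $u_0$, and call its value at time $u$ the *forecast* $\hat\mu_u$. The forecast is $\mathcal F_{u_0}$-measurable, so

$$\mathbb E\langle\hat\mu_u,M_u\rangle=\mathbb E\langle F(\hat\mu_u),M_u\rangle=0 .$$

By monotonicity, the iteration map is $\sqrt{1+\theta^2}$-Lipschitz. By (B.1), the mean follows the same iteration with perturbation $-he_t+\xi_t$. The difference $\Delta_t$ between the two thus satisfies $\Delta_{u_0}=0$ and

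$$\mathbb E\|\Delta_{t+1}\|^2\le(1+1/S)(1+\theta^2)\,\mathbb E\|\Delta_t\|^2+8S\theta h\,\mathbb ED_t+\mathbb E\|\xi_t\|^2 .$$

Over at most $\min\{S,N\}$ steps, the prefactors multiply to at most $e^{5/4}<4$. Each $t$ is used by at most $S$ values of $u$. Hence

$$\sum_u\mathbb E\|\mu_u-\hat\mu_u\|^2\le4S(8S\theta\mathcal D+\mathcal I)\le C4^k\mathcal E/\theta .$$

Since $\sum_u\mathbb E\|e_u\|^2\le4L^2\mathcal D/\theta$, we also have $\sum_u\mathbb E\|f_u-F(\hat\mu_u)\|^2\le CL^24^k\mathcal E/\theta$.

By Cauchy–Schwarz, the $k$-th range of $s$ contributes at most $C2^{-k/2}\mathcal E$ to the first expectation, and at most $CL2^{-k/2}\mathcal E$ to the second. Sum over $k$. ∎

**Proof of Lemma 4.4.** Write $(\nabla m)_t=m_{t+1}-m_t$. By (B.1), on all of $\mathbb Z$,

$$\nabla m=-hf+z,\qquad z=\xi+J. \tag{B.5}$$

Here $\xi$ vanishes outside $[0,N)$, and $J$ vanishes except for the boundary terms $J_{-1}=\mu_0$ and $J_{N-1}=-\mu_N$. By (B.3),

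$$\Sigma:=\sum_{t\in\mathbb Z}B(\pi_t,\bar\pi_t)=2\|w\|_1\sum_{t=0}^{N-1}G_t-2\langle w*m,f\rangle .$$

Inequality (4.1) gives $h\sum_t\mathbb EG_t\le\mathcal E$. Since $w$ is even and $\nabla+\nabla^*=-\nabla^*\nabla$, equation (B.5) gives

$$h\langle w*m,f\rangle=\langle w*m,\xi\rangle+\langle w*m,J\rangle+\tfrac12\langle w*\nabla m,\nabla m\rangle .$$

In absolute value, the expectations of these three terms are at most $C\mathcal E$ (by Lemma B.1), $6R^2$, and $\frac32(\mathcal I+2R^2)$. Thus $h\,\mathbb E\Sigma\le C\mathcal E$. The first claim follows, because $w*w\le24w$ implies

$$\sum_tb_t=2\sum_{t=0}^{N-1}D_t+\sum_{t,s}(2w+w*w)(t-s)B(\pi_t,\pi_s)\le2\sum_{t=0}^{N-1}D_t+26\Sigma .$$

For the second claim, let $p_t=\frac12\sum_{i\in P_t}\delta_{X_t^i}$ and $\nu_t=p_t-\pi_t$ for $0\le t<N$. The two slots at time $t$ contribute

$$2b_t+4B(p_t,\pi_t+\bar\pi_t)\le6b_t+4B(\nu_t,\pi_t+\bar\pi_t).$$

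The measure $\nu_t$ has mass zero and conditional mean zero given $\mathcal F_t$. So, by (B.3),

$$\mathbb EB(\nu_t,\pi_t+\bar\pi_t)=-\mathbb E\langle F[\nu_t],(w*m)_t\rangle-\mathbb E\langle x[\nu_t],(w*f)_t\rangle .$$

Multiply by $h$, sum over $t$, and apply Lemma B.1 to $\psi_t=hF[\nu_t]$ and to $\psi_t=\theta x[\nu_t]$. Both have $\mathbb E\|\psi\|^2\le\theta^2NR^2\le\mathcal E$. ∎

**Proof of Lemma 4.5.** Fix a smooth even function $\Phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\pi,\pi]$ and vanishes outside $[-2\pi,2\pi]$. Recall that $\theta\le1/2$. Let $\chi$ be the sequence with Fourier transform $\hat\chi(\omega)=\Phi(\omega/\theta)$ on $[-\pi,\pi]$. Then $\chi(s)=\theta\check\Phi(\theta s)$ for a fixed Schwartz function $\check\Phi$, so

$$\sum_s\chi(s)=1,\qquad|\chi|\le Cw,\qquad|\nabla\chi|\le C\theta w,\qquad\|\chi\|^2\le2\theta .$$

Define the high-frequency parts $m^\sharp=m-\chi*m$ and $f^\sharp=f-\chi*f$. Lemma 4.3, applied to $\pi_t-\sum_s\chi(s)\pi_{t-s}$, gives

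$$\|f^\sharp_t\|\le L\|m^\sharp_t\|+C\sqrt{Lb_t}. \tag{B.6}$$

Taking Fourier transforms in (B.5) gives

$$(e^{\mathrm i\omega}-1)\widehat{m^\sharp}=-h\widehat{f^\sharp}+(1-\hat\chi)\hat z .$$

The transform of $m^\sharp$ vanishes for $|\omega|\le\pi\theta$. Elsewhere, $|e^{\mathrm i\omega}-1|\ge2|\omega|/\pi\ge2hL$. Define $\varphi$ by $\hat\varphi=(1-\hat\chi)/(e^{\mathrm i\omega}-1)$. Plancherel's identity gives

$$\|\varphi\|^2\le\frac1{4\theta},\qquad L\|m^\sharp\|\le\tfrac12\|f^\sharp\|+L\|\varphi*z\| .$$

Together with (B.6), this yields $\|f^\sharp\|^2\le CL^2\|\varphi*z\|^2+CL\sum_tb_t$.

Set $q=-\nabla\chi/h$, which has sum zero and satisfies $|q|\le CLw$. By (B.5), $f-q*m=f^\sharp+\chi*z/h$. For any deterministic kernel $k$ we have $\mathbb E\|k*z\|^2\le C\|k\|^2\mathcal E$, since the $\xi_t$ are orthogonal and $J$ has two terms. With Lemma 4.4, we conclude that

$$h\,\mathbb E\|f-q*m\|^2\le C\Big(\frac{hL^2}{\theta}+L+\frac\theta h\Big)\mathcal E\le CL\mathcal E.\qquad∎$$

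**Proof of Lemma 4.6.** Fix $\alpha=(t,i)$. Choose $k$ with sum zero and $|k|\le\lambda w$ that attains the distance $a_\alpha$. Put

$$\nu'=\sum_sk(s)\pi_{t-s},\qquad\nu=\delta_{X_\alpha}-\pi_t-\nu' .$$

Both measures have mass zero. Also $\|x[\nu]\|=a_\alpha$, $|\nu'|\le\lambda\bar\pi_t$, and $|\nu|\le\delta_{X_\alpha}+\pi_t+\bar\pi_t$. Lemma 4.3 gives

$$\|F[\nu]\|\le La_\alpha+2\sqrt{Lb_\alpha}. \tag{B.7}$$

With $\tilde f=f-q*m$, we have

$$F(X_\alpha)=f_t+(k*f)_t+F[\nu]=\big((q+k*q)*m\big)_t+\tilde f_t+(k*\tilde f)_t+F[\nu].$$

The kernel $q+k*q$ has sum zero, and is bounded in absolute value by $C_1Lw$ because $w*w\le24w$. So (4.3) holds with

$$\rho_\alpha=2\sqrt{Lb_\alpha}+\|\tilde f_t\|+\sum_sw(s)\|\tilde f_{t-s}\| .$$

The bound on $\rho$ follows from Lemmas 4.4 and 4.5 and Young's convolution inequality.

Next, (B.3) shows that $\langle F[\nu_0],x[\nu_0]\rangle=-\frac12B(\nu_0,\nu_0)$ whenever $\nu_0$ has mass zero. Apply this to $\nu+\nu'$ and to $\nu$, and then use (B.7):

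$$\begin{aligned}\langle F(X_\alpha)-f_t,X_\alpha-\mu_t\rangle&=\langle F[\nu],x[\nu]\rangle-B(\nu,\nu')-\tfrac12B(\nu',\nu')\\&\le La_\alpha^2+2a_\alpha\sqrt{Lb_\alpha}+\tfrac32\lambda b_\alpha\\&\le\frac{2L}\lambda a_\alpha^2+\frac52\lambda b_\alpha .\end{aligned}$$

Summed over the two slots at time $t$, the left side has expectation $2\,\mathbb ED_t$. Multiplying by $h/2$, summing over $t$ and using Lemma 4.4 gives (4.4). ∎

**Proof of Lemma 4.7.** Let $t_0=\max\{0,t-\tau n\}$ and $W_{t,s}=W_{t-1}\cdots W_s$. We call $[t_0,t)$ the window of $t$. Unrolling (B.2),

$$Y_t=W_{t,t_0}Y_{t_0}-\eta\sum_{s=t_0}^{t-1}\Pi W_{t,s}g_s,\qquad(\Pi W_{t,s})_{ij}=(W_{t,s})_{ij}-\tfrac1n .$$

Fix the schedule and a slot $\beta=(s,j)$. Give agent $j$ a token just before step $s$. Whenever its holder interacts, pass the token to a uniformly random one of the two participants. Let $Q^k_{(t,i),\beta}$ be the probability that agent $i$ holds it at time $t>s$, after exactly $k$ such interactions. Then $(W_{t,s})_{ij}=\sum_{k\ge1}Q^k_{(t,i),\beta}$.

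The token enters its $(k+1)$-st interaction through at most one slot, so $\sum_\alpha Q^k_{\alpha\beta}\le1$. A token run backwards from any $(t,i)$ follows the same paths with the same weights $2^{-k}$, so also $\sum_\beta Q^k_{(t,i),\beta}\le1$. For $\beta$ in the window of $t$, define

$$A_{\alpha\beta}=\sum_{k\le6\tau}Q^k_{\alpha\beta}-\frac1n .$$

A window contains at most $2\tau n$ slots, and each slot lies in the windows of at most $2\tau n$ slots. This gives the row and column bounds. The remainder $U_\alpha$ is row $i$ of

$$U_t=W_{t,t_0}Y_{t_0}-\eta\sum_{s=t_0}^{t-1}\Pi W_{t,s}\zeta_s-\eta Z_t,\qquad Z_t^i=\sum_{\beta\text{ in window}}\ \sum_{k>6\tau}Q^k_{(t,i),\beta}F(X_\beta).$$

By (B.2), the first term has second moment at most $ne^{-(t-t_0)/n}R^2$. The noise terms are orthogonal, because later pairs are independent of earlier noise. So the second term has second moment at most $2\eta^2\sigma^2\sum_{u\ge0}(1-1/n)^u=2n\eta^2\sigma^2$.

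For the third term, note that $\sum_\beta\sum_{k>6\tau}2^{6\tau-k}Q^k_{(t,i),\beta}\le1$. Cauchy–Schwarz then gives

$$\|Z_t\|^2\le2^{-6\tau}\sum_{\beta\text{ in window}}\|F(X_\beta)\|^2\sum_{i,k}2^kQ^k_{(t,i),\beta}.$$

At each step after $s$, the token's holder interacts with conditional probability $2/n$. Hence, given $\mathcal F_{s+1}$, the inner sum has expectation at most $2(1+2/n)^{\tau n}\le2e^{2\tau}$. Therefore

$$\mathbb E\|Z_t\|^2\le4\tau n(e^2/64)^\tau L^2R^2\le4ne^{-\tau}L^2R^2 .$$

Finally, $U_t$ is $\mathcal F_t$-measurable, so $\mathbb E\sum_{i\in P_t}\|U_t^i\|^2=\frac2n\mathbb E\|U_t\|^2$. Sum over $t<N$, using $\eta L\le1$ and $\sum_{t<N}e^{-(t-t_0)/n}\le Ne^{-\tau}+2n$. ∎

**Proof of Lemma 4.8.** Let $\lambda\le1/(32C_1)$ be an absolute constant, fixed below, and let $\tau=\lceil\log((2+\theta N)/\lambda^2)\rceil$. If $c$ is small enough in terms of $\lambda$, then

$$\tau\eta L\le\lambda^2,\qquad\theta Ne^{-\tau}\le\lambda^2 .$$

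In particular $\tau n\le1/\theta$. A shift by at most $1/\theta$ changes $w$ by a factor of at most $4$, so $K_s\subseteq4K_t$ for all $s$ in the window of $t$.

In Lemma 4.7, replace each $F(X_\beta)$, where $\beta=(s,j)$, by its nearest point in $C_1LK_s$. As $K_t$ is convex and symmetric, the modified term $-\eta\sum_\beta A_{\alpha\beta}(\cdot)$ lies in $32C_1\tau\eta L\,K_t\subseteq\lambda K_t$. By (4.3),

$$a_\alpha\le\|U_\alpha\|+\eta\sum_\beta|A_{\alpha\beta}|(La_\beta+\rho_\beta).$$

By Schur's test, the matrix $(|A_{\alpha\beta}|)$ has operator norm at most $8\tau$. Taking $\ell^2$ norms over slots and using $8\tau\eta L\le8\lambda^2\le1/2$, we get $\|a\|\le2\|U\|+16\lambda^2\|\rho\|/L$. Since $\theta n=2\eta L\le2\lambda^2$, the bounds on $U$ and $\rho$ give

$$\theta\,\mathbb E\|a\|^2\le C\lambda^2\mathcal E+CV .$$

Now (4.4) gives $\mathcal D\le C\lambda\mathcal E+CV/\lambda$, with $C$ independent of $\lambda$. Fix $\lambda$ so that $C\lambda\le1/20$. ∎

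**Proof of Lemma 4.9.** Lemma 4.8 gives $\mathcal D\le(R^2+\mathcal I)/19+CV$. Also $\mathcal I\le R^2/4+V$, and we may assume $20\eta^2L^2\le1/10$. Adding (4.1) and (4.2), for every $t\le N$,

$$r_t^2+2h\sum_{s<t}\mathbb EG_s\le r_0^2+\Big(\frac5{38}+\frac14+\frac1{10}\Big)R^2+CV\le r_0^2+\frac{R^2}2+CV .$$

Dropping the nonnegative sum and maximizing over $t$ gives the first claim. Taking $t=N$ then gives the second. ∎

## C Proofs of the Extensions

**Proof of Theorem 5.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $F(x)=ax$ with $a=\ell+\mathrm i\sqrt{L^2-\ell^2}$. For every real $\eta$,

$$|1-\eta a|^2=1-2\eta\ell+\eta^2L^2\ge1-\kappa^{-2}.$$

In synchronous rounds the agents remain equal, which proves part 1. For PopSGD, $\mathbb E\mu_{t+1}=(1-2\eta_ta/n)\,\mathbb E\mu_t$ and $r_t^2\ge|\mathbb E\mu_t|^2$, which proves part 2.

For part 3, let $S(x_1,\dots,x_d)=(0,x_1,\dots,x_{d-1})$ and

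$$F(x)=\tfrac{L+\ell}2x-\tfrac{L-\ell}2Sx-(1,0,\dots,0).$$

This satisfies (2.1), and $x^\star_k$ is proportional to $p^k$, where $p=\frac{\kappa-1}{\kappa+1}$. Choose $d$ with $p^{2(d-nT)}\le1/2$. A vector supported on the first $k\le nT$ coordinates then has squared error at least $\frac12p^{2k}r_0^2$.

Give each agent a counter $k^i$, initially zero, and set both counters to $1+\max\{k^i,k^j\}$ at an interaction. By induction, the vectors of agent $i$ are supported on the first $k^i$ coordinates. An interaction increases $\sum_i2^{k^i}$ by at most $3(2^{k^i}+2^{k^j})$. So at parallel time $T$,

$$\frac1n\sum_i\mathbb E\,2^{k^i}\le(1+6/n)^{nT}\le e^{6T}.$$

By Jensen's inequality, the expected average counter is at most $9T$. Applying it again, to $k\mapsto p^{2k}$, finishes the proof. ∎

**Proof of Theorem 5.2.** For affine $F$ we have $f_t=F(\mu_t)$, so (B.1) gives $\mathbb E\|\mu_{t+1}\|^2\le(1-2h\ell)\mathbb E\|\mu_t\|^2+\mathcal I/N$. Take $N=\lceil8/(h\ell)\rceil$. For small $c$, we have $2h\ell\le1/(2n)$ and $\theta^2N+20\eta^2L^2\le1/10$. Unrolling and adding (4.2) gives, for $t\le N$,

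$$r_t^2\le e^{-2h\ell t}r_0^2+R^2/10+CV .$$

Hence $R^2\le2r_0^2+CV$ and $r_N^2\le r_0^2/4+CV$. We conclude as for Theorem 4.1. ∎

**Proof of Theorem 5.3.** Appendix B uses two properties of the distribution of $P_t$. The first is that each agent is selected with probability $2/n$, which holds on any regular graph. The second is the contraction in (B.2), which now holds with factor $1-\gamma/n$. This requires three changes.

- In Lemma 4.2, bound the cross term with weights $\gamma/4$ and $4/\gamma$. Then (4.2) becomes $\mathbb E\Gamma_t/n\le\mathbb E\Gamma_0/n+20(\eta L/\gamma)^2R^2$.
- The bound in Lemma 4.7 becomes $C(Ne^{-\gamma\tau}+n/\gamma)R^2$.
- In Lemma 4.8, take $\tau=\lceil\gamma^{-1}\log((2+\theta N)/\lambda^2)\rceil$.

With $N=\lceil8/(h\ell)\rceil$, the hypothesis makes each of $\tau\eta L$, $\eta L/\gamma$ and $\theta Ne^{-\gamma\tau}$ at most $\lambda^2$. The rest of the proof is unchanged. ∎

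**Proof of Theorem 5.4.** Here $\theta N=2\eta LT$ and $\theta^2N=4\eta^2L^2T/n$, so Lemma 4.9 applies. With $x^\star=0$, monotonicity gives, for every $x$,

$$\langle F(x),\mu_t-x\rangle\le\frac1n\sum_i\langle F(X_t^i),X_t^i-x\rangle=G_t-\langle f_t,x\rangle .$$

By (B.1), $h\sum_{t<N}f_t=\mu_0-\mu_N+\sum_{t<N}\xi_t$, whose expected norm is at most $2R+\sqrt{\mathcal I}$. Therefore

$$hN\ \mathbb E\max_{\|x\|\le r}\langle F(x),y-x\rangle\le h\sum_{t<N}\mathbb EG_t+r\big(2R+\sqrt{\mathcal I}\big)\le C(r^2+V).$$

It remains to substitute $hN=2\eta T$ and $V=(4\eta^2T/n+\eta^2+2\eta^3LT)\sigma^2$. ∎
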